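# Optimal linear convergence and tracking in constrained generalized Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider strongly monotone aggregative games under partial-decision information. Bianchi, Benenati and Grammatico proved linear convergence when the only constraints are full row rank equalities, and left local and inequality constraints open. We give a fully-distributed, fixed-step algorithm that converges linearly for all polyhedral local and coupling constraints, over time-varying digraphs, with no rank or Slater condition. In their setting it reaches relative accuracy $\varepsilon$ in
$$O\Big(\kappa_F\,\kappa_A\,\frac{\log N}{1-\theta}\,\log\frac1\varepsilon\Big)$$
communication rounds. Here $\kappa_F$ and $\kappa_A$ are the condition numbers of the game and of the constraints, $N$ is the number of agents, and $1-\theta$ is the spectral gap. A matching lower bound holds on large networks for all algorithms with messages of subquadratic length. Finally, we determine the optimal order of the tracking error in time-varying games, allowing the constraint matrices to switch arbitrarily.

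## I. Introduction

Generalized Nash equilibrium (GNE) problems model selfish agents that share limited resources, as in energy markets and communication networks [2]. When no coordinator is available, each agent must estimate the quantities that couple it to the others by talking to its neighbors. Primal-dual methods for this partial-decision information scenario use either vanishing steps [3] or preconditioning [4]. If the game changes over time, the convergence rate also matters, because it determines how closely the equilibrium can be followed.

Bianchi, Benenati and Grammatico [1] obtained a linear rate for full row rank equality constraints [1, Th. 2], and deduced a tracking bound [1, Th. 4]. They work in a non-diagonal norm that depends on the constraint matrix. Their argument therefore does not accommodate projections, and their tracking theorem keeps that matrix constant. Linear rates for inequality coupling constraints appear in [5], [6], again with a full row rank condition and without local constraints. Among recent works, [7] proves fixed-step convergence of a primal-dual iteration on undirected graphs, and [8] obtains an $O(1/k)$ rate for linear coupling constraints with polyhedral local sets.

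In centralized variational inequalities, error bounds have long been known to give linear rates [9]. Optimal distributed rates are known for separable minimization with equality coupling constraints on fixed undirected graphs [10]. Neither result gives the communication cost of GNE seeking.

*Contribution:* We strengthen Theorems 2 and 4 of [1] as follows.

1. We obtain a contraction in the Euclidean norm, which allows for projections (Section III). It yields fully-distributed linear convergence for every polyhedral feasible set, and for general convex local sets under a nondegeneracy condition. The rate is explicit and independent of the initial point and of the right-hand sides. Local constraints and rank deficiency add at most a finite transient (Section IV).
2. We show that, in the setting of [1], the number of rounds has optimal order jointly in $\kappa_F,\kappa_A,\theta,N$ and $\varepsilon$ (Section V).
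3. We bound the tracking error for any number of rounds per time step, with no assumption on the variation of the constraint matrices or of the aggregation functions. We also prove a matching lower bound (Section VI).

Several tools are borrowed. The iteration combines Tseng's correction step [11], sliding [12], [13], and restarts analyzed through a localized duality gap [14]. Rounding a consensus estimate to an exact value is used in [15], and difference encoding in [16]. The hard game builds on the chain constructions of [10], [17]–[19]; see [20] for a related network lower bound. Its analysis follows the pattern of pointer chasing [21], of which [22] gives a matrix version over a finite field.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_{\rm F}$ the Frobenius norm. $\mathbf 1$ is the vector of ones, $\mathrm{col}$ stacks vectors, and $\mathrm{proj}$ is the Euclidean projection. $\Pi_V$ is the orthogonal projector onto a subspace $V$. Constants hidden in $O(\cdot)$ are absolute.

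## II. Mathematical setup

Each of $N\ge2$ agents chooses $x_i\in X_i\subseteq\mathbb R^{n_i}$ to minimize $J_i(x_i,x_{-i})$. Let $X=\prod_iX_i\subseteq\mathbb R^n$, $A=[A_1,\dots,A_N]\in\mathbb R^{m\times n}$ and $b=\sum_ib_i$. Only agent $i$ knows $J_i,X_i,A_i,b_i$. The joint decision must lie in
$$\mathcal X=\{x\in X:\ [Ax-b]_j=0\text{ for }j\le m_0,\quad [Ax-b]_j\le0\text{ for }j>m_0\}.$$
The pseudo-gradient is $F(x)=\mathrm{col}((\nabla_{x_i}J_i(x_i,x_{-i}))_i)$.

**Assumption 1 (Convexity and monotonicity).** Each $X_i$ is closed and convex, and $\mathcal X\neq\emptyset$. Each $J_i(\cdot,x_{-i})$ is convex and continuously differentiable. On $X$, the map $F$ is $\mu_F$-strongly monotone and $\ell_F$-Lipschitz. □

There is then a unique variational GNE, namely a point $x^\star\in\mathcal X$ with $\langle F(x^\star),x-x^\star\rangle\ge0$ for all $x\in\mathcal X$ [23, Th. 2.3.3]. Let $\Lambda=\mathbb R^{m_0}\times\mathbb R_{\ge0}^{m-m_0}$ and $\Omega=X\times\Lambda$. For $\omega=(x,\lambda)$, we split the Karush–Kuhn–Tucker (KKT) operator as
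$$\mathcal A=\mathcal F+\mathcal S,\qquad\mathcal F(\omega)=(F(x),0),\qquad\mathcal S(\omega)=(A^\top\lambda,\ b-Ax).$$
The KKT points are the $\omega^\star\in\Omega$ with $\langle\mathcal A(\omega^\star),\omega-\omega^\star\rangle\ge0$ for all $\omega\in\Omega$. Equivalently, for all $(x,\lambda)\in\Omega$,
$$\langle F(x^\star)+A^\top\lambda^\star,x-x^\star\rangle\ge0,\qquad\langle\lambda,b-Ax^\star\rangle\ge0=\langle\lambda^\star,b-Ax^\star\rangle.\tag{1}$$
They form a closed convex set $\Omega^\star=\{x^\star\}\times\Lambda^\star$.

We replace the rank condition of [1] with a condition on the localized gap
$$\Gamma_\rho(\lambda)=\max_{y\in X,\ \|y-x^\star\|\le\rho}\ \langle F(x^\star),x^\star-y\rangle+\langle\lambda,b-Ay\rangle .$$

**Assumption 2 (Dual growth).** $\Lambda^\star\ne\emptyset$, and there are $\mu_A>0$ and $r\in(0,\infty]$ such that
$$\Gamma_\rho(\lambda)\ge\rho\sqrt{\mu_A}\,\mathrm{dist}(\lambda,\Lambda^\star)$$
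for all $\lambda\in\Lambda$ and all finite $\rho\in(0,r]$. We fix $\ell_A\ge\max\{\|A\|,\sqrt{\mu_A}\}$. □

This assumption covers the constraints of [1], and it is automatic for polyhedra.

**Proposition 1.** Under Assumption 1, Assumption 2 holds in each of the following cases.

(i) $X=\mathbb R^n$, and either $AA^\top\succeq\mu_AI$, or $m_0=m$ and $\mu_A$ is the smallest positive eigenvalue of $AA^\top$. Here $r=\infty$.

(ii) For some subspace $V$, $A\Pi_VA^\top\succeq\mu_AI$, and $x^\star+h\in X$ for all $h\in V$ with $\|h\|\le r$.

(iii) $X=\{x:Cx\le c\}$ is any polyhedron. Here $r>0$ depends on the game, but $\mu_A$ depends only on $A$ and $C$. □

*Proof.* (ii) The set $AX$ contains a neighborhood of $Ax^\star$. Hence Robinson's constraint qualification holds, and a multiplier $\lambda^\star$ exists. By (1), $\Pi_V(F(x^\star)+A^\top\lambda^\star)=0$. Restricting $y$ to $x^\star+V$ gives
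$$\Gamma_\rho(\lambda)\ge\rho\|\Pi_VA^\top(\lambda-\lambda^\star)\|\ge\rho\sqrt{\mu_A}\|\lambda-\lambda^\star\|.$$

(i) The first alternative is (ii) with $V=\mathbb R^n$. In the second, $\Lambda^\star=\lambda^\star+\ker A^\top$ and $\Gamma_\rho(\lambda)=\rho\|A^\top(\lambda-\lambda^\star)\|$.

(iii) Multipliers exist by linear programming duality. Let $I$ index the rows of $C$ that are active at $x^\star$, and let $E$ index the inactive coupling inequalities. Choose $r>0$ below every slack $[b-Ax^\star]_j$, $j\in E$, and so small that $X$ coincides with $x^\star+\{h:C_Ih\le0\}$ within distance $r$ of $x^\star$. For $\rho\le r$, Moreau's decomposition gives
$$\Gamma_\rho(\lambda)/\rho\ge\|\lambda_E\|_1+\min_{\xi\ge0}\|F(x^\star)+A^\top\lambda+C_I^\top\xi\|.$$
The set $\Lambda^\star$ consists of the $\lambda$-components of the solutions of
$$F(x^\star)+A^\top\lambda+C_I^\top\xi=0,\qquad\lambda_E=0,\qquad\lambda\in\Lambda,\qquad\xi\ge0 .$$
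By Hoffman's theorem [24], the distance to the solution set of a feasible linear system is at most the residual times a constant that depends only on the coefficient matrix. Take the worst constant over the finitely many pairs $(I,E)$. ∎

Define $\kappa_F=\ell_F/\mu_F$ and $\kappa_A=\ell_A/\sqrt{\mu_A}$. Dividing the costs by $\ell_F$ and the coupling constraints by $\sqrt{\mu_A}$ preserves $x^\star,r,\kappa_F,\kappa_A$ and only rescales the multipliers. From now on we therefore take
$$\ell_F=\mu_A=1,\qquad\mu_F=1/\kappa_F,\qquad\ell_A=\kappa_A .$$

### A. Aggregative games

As in [1], the cost of agent $i$ depends on the other agents through $\sigma(x)=\frac1N\sum_i\phi_i(x_i)\in\mathbb R^q$. Given an estimate $s$ of $\sigma(x)$, agent $i$ can evaluate
$$\boldsymbol F_i(x_i,s)=\nabla_{x_i}J_i(x_i,s)+\tfrac1ND\phi_i(x_i)^\top\nabla_sJ_i(x_i,s).$$
The stacked map satisfies $\boldsymbol F(x,\sigma(x))=F(x)$.

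**Assumption 3 (Aggregation).** Each $\phi_i$ is continuously differentiable and $\ell_\sigma$-Lipschitz. For every $x\in X$, the map $\boldsymbol F(x,\cdot)$ is $\ell_{\boldsymbol F}$-Lipschitz. □

The last condition is also used, implicitly, in the proof of [1, Th. 2].

## III. Linear convergence with projections

Algorithm 1 describes one *epoch* of our method. The symbols $\hat{\mathcal F}$ and $\hat{\mathcal S}$ denote evaluations of $\mathcal F$ and $\mathcal S$ with arbitrary errors of norm at most $\zeta$.

---
**Algorithm 1.** One epoch, with input $a^0\in\Omega$ and tolerance $\eta\ge0$

Set $M=\lceil\kappa_A\rceil+2$, $T=\lceil200\kappa_F\rceil$, $\alpha=1/(2M)$ and $\zeta=\eta/(2T)$. For $k=0,\dots,T-1$:

1. Set $g=\hat{\mathcal F}(a^k)$ and $w_0=a^k$.
2. For $j=0,\dots,M-1$, set
$$\begin{aligned}h_j&=g+\hat{\mathcal S}(w_j)+2(w_j-a^k),&y_j&=\mathrm{proj}_\Omega(w_j-\alpha h_j),\\h_j'&=g+\hat{\mathcal S}(y_j)+2(y_j-a^k),&w_{j+1}&=\mathrm{proj}_\Omega(w_j-\alpha h'_j).\end{aligned}$$
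3. Set $z^k=\frac1M\sum_jy_j$, $g'=\hat{\mathcal F}(z^k)$, $\tilde z=z^k-\frac12(g'-g)$, and $a^{k+1}=\mathrm{proj}_\Omega\big(\frac12(\tilde z+w_M)\big)$.

Return $\frac12(a^T+\bar a)$, where $\bar a=\frac1T\sum_{k<T}a^k$.

---

Each outer step satisfies an extragradient-type inequality whose constants do not involve $A$.

**Lemma 1.** For every $u\in\Omega$,
$$\|a^{k+1}-u\|^2+\tfrac12\langle\mathcal A(z^k),z^k-u\rangle+\tfrac18\|z^k-a^k\|^2\le(\|a^k-u\|+2\zeta)^2.\tag{2}$$
If $u\in\Omega^\star$, then all the points $w_j,y_j,z^k$ lie within $2\sqrt M(\|a^k-u\|+2\zeta)$ of $u$. □

*Proof.* Write $a=a^k$ and $z=z^k$. The two projections in step 2 give
$$\begin{aligned}2\alpha\langle h'_j,w_{j+1}-u\rangle&\le\|w_j-u\|^2-\|w_{j+1}-u\|^2-\|w_{j+1}-w_j\|^2,\\2\alpha\langle h_j,y_j-w_{j+1}\rangle&\le\|w_{j+1}-w_j\|^2-\|y_j-w_{j+1}\|^2-\|y_j-w_j\|^2.\end{aligned}$$
Add them to
$$2\alpha\langle h'_j-h_j,y_j-w_{j+1}\rangle\le\alpha^2\|h_j'-h_j\|^2+\|y_j-w_{j+1}\|^2.$$
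We have $\alpha\|h_j'-h_j\|\le\frac12\|y_j-w_j\|+\zeta/M$, and $(t/2+s)^2-t^2\le\frac43s^2$ for all real $t,s$. Therefore
$$\tfrac1M\langle h_j',y_j-u\rangle\le\|w_j-u\|^2-\|w_{j+1}-u\|^2+\tfrac{4\zeta^2}{3M^2}.\tag{3}$$

The linear part of $\mathcal S$ is skew-symmetric. For every $y$, and every error $e$ with $\|e\|\le\zeta$, we thus have
$$\begin{aligned}\langle\mathcal S(y),y-u\rangle&=\langle\mathcal S(u),y-u\rangle,\\2\langle y-a,y-u\rangle&=\|y-a\|^2+\|y-u\|^2-\|a-u\|^2,\\\langle e,y-u\rangle&\ge-\zeta\|a-u\|-\tfrac18\|y-a\|^2-2\zeta^2.\end{aligned}\tag{4}$$
Sum (3) over $j$, and use (4), Jensen's inequality and $M\ge3$:
$$\langle g+\mathcal S(u),z-u\rangle+\tfrac78\|z-a\|^2+\|z-u\|^2+\|w_M-u\|^2\le2\|a-u\|^2+\zeta\|a-u\|+\tfrac52\zeta^2.$$
By the definition of $\tilde z$,
$$\langle g,z-u\rangle+\|z-u\|^2=\langle g',z-u\rangle+\|\tilde z-u\|^2-\tfrac14\|g'-g\|^2,$$
and $\frac14\|g'-g\|^2\le\frac12\|z-a\|^2+2\zeta^2$. Applying (4) to the error $g'-\mathcal F(z)$, we obtain
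$$\langle\mathcal A(z),z-u\rangle+\tfrac14\|z-a\|^2+\|\tilde z-u\|^2+\|w_M-u\|^2\le2\|a-u\|^2+2\zeta\|a-u\|+\tfrac{13}2\zeta^2.$$
This implies (2), because $2\|a^{k+1}-u\|^2\le\|\tilde z-u\|^2+\|w_M-u\|^2$.

Now let $u\in\Omega^\star$ and $R=\|a-u\|+2\zeta$. Since $\langle\mathcal A(u),y_j-u\rangle\ge0$,
$$\langle h'_j,y_j-u\rangle\ge2\|y_j-u\|^2-3R\|y_j-u\|\ge\|y_j-u\|^2-\tfrac94R^2.$$
Partial sums of (3) give $\|w_{j+1}-u\|^2+\frac1M\sum_{l\le j}\|y_l-u\|^2\le4R^2$, which proves the last claim. ∎

Testing (2) at a KKT point controls the primal error. To control the multiplier, we test it again at a point whose primal part is displaced.

**Theorem 1 (Contraction of one epoch).** Let Assumptions 1–2 hold, and let $D=\mathrm{dist}(a^0,\Omega^\star)$. The output $\omega^+$ of Algorithm 1 satisfies
$$\mathrm{dist}(\omega^+,\Omega^\star)\le\max\{\tfrac78D,\ D-6\kappa_Fr\}+\eta.\tag{5}$$
□

*Proof.* Let $u=(x^\star,\lambda^\star)$ be the KKT point nearest to $a^0$. Put $R=D+\eta$ and $z^k=(x^k,\lambda^k)$. Bars denote averages over $k<T$. By strong monotonicity and (1),
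$$\langle\mathcal A(z^k),z^k-u\rangle\ge\kappa_F^{-1}\|x^k-x^\star\|^2+\langle\lambda^k,b-Ax^\star\rangle,\tag{6}$$
and both terms on the right are nonnegative. Hence (2) gives $\|a^k-u\|\le D+2k\zeta\le R$. Define $G=R^2-\|a^T-u\|^2\in[0,R^2]$.

For $v\in\Omega$, summing (2) gives
$$\sum_{k<T}\Big(\tfrac12\langle\mathcal A(z^k),z^k-v\rangle+\tfrac18\|z^k-a^k\|^2\Big)\le\Sigma(v),\tag{7}$$
where
$$\Sigma(v)=\|a^0-v\|^2-\|a^T-v\|^2+\sum_{k<T}\big(4\zeta\|a^k-v\|+4\zeta^2\big).$$
The bound $\|a^k-u\|\le D+2k\zeta$ yields $\Sigma(u)\le G$. From (6), (7) and $T\ge200\kappa_F$,
$$\frac1T\sum_{k<T}\|x^k-x^\star\|\le\sqrt{\frac{2\kappa_F}T}R\le\frac R{10},\qquad\|\bar z-\bar a\|\le\sqrt{\frac8T}R\le\frac R5.\tag{8}$$

Next, take $v=(y,\lambda^\star)$ with $y\in X$ and $\|y-x^\star\|\le\rho\le r$. Expanding the squares,
$$\Sigma(v)\le\Sigma(u)+2\rho\|a^T-a^0\|+4T\zeta\rho\le G+2\rho(D+R)+2\rho\eta=G+4\rho R.$$
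Moreover, by (6) and the Lipschitz continuity of $F$,
$$\begin{aligned}\langle\mathcal A(z^k),z^k-v\rangle&=\langle\mathcal A(z^k),z^k-u\rangle-\langle F(x^k)+A^\top\lambda^k,y-x^\star\rangle\\&\ge\langle F(x^\star),x^\star-y\rangle+\langle\lambda^k,b-Ay\rangle-\rho\|x^k-x^\star\|.\end{aligned}$$
Average over $k$, use (7)–(8), and maximize over $y$. Assumption 2 gives
$$\rho\,\mathrm{dist}(\bar\lambda,\Lambda^\star)\le\Gamma_\rho(\bar\lambda)\le\tfrac2T(G+4\rho R)+\tfrac1{10}\rho R.$$
Divide by $\rho$ and let $\rho\to r$. Together with (8), this gives
$$\mathrm{dist}(\bar a,\Omega^\star)\le\Big(\frac15+\frac1{10}+\frac1{25}+\frac1{10}\Big)R+\frac{2G}{Tr}\le\frac R2+\frac{2G}{Tr}.$$

If $r=\infty$ or $G\le TrR/8$, then $\mathrm{dist}(\bar a,\Omega^\star)\le\frac34R$. Convexity of the distance gives $\mathrm{dist}(\omega^+,\Omega^\star)\le\frac78R$.

Otherwise, $\|a^T-u\|=\sqrt{R^2-G}\le R-G/(2R)\le R-Tr/16$. Since $\|\bar a-u\|\le R$, we get $\|\omega^+-u\|\le R-Tr/32\le R-6\kappa_Fr$. In both cases (5) follows. ∎

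## IV. Partial-decision information

In round $k$, agent $i$ receives a message from agent $j$ if $[W^k]_{ij}>0$, and it knows these incoming weights.

**Assumption 4 (Communication).** The matrices $W^k$ are doubly stochastic. For some integer $Q\ge1$ and some $\theta<1$, we have $\|W^{k+Q-1}\cdots W^k-\frac1N\mathbf 1\mathbf 1^\top\|\le\theta$ for all $k$. □

A constant matrix with $Q=1$ gives the network of [1, Th. 2]. Set
$$\chi=\frac1{1-\theta},\qquad\tau=Q\lceil\chi\ln(2N^{3/2})\rceil .$$

**Lemma 2.** Suppose each agent holds an integer of absolute value less than $2^p$. In any $\tau$ consecutive rounds, all agents can compute the exact sum of these integers, using messages of $O(p\log(N\tau))$ bits. They need not know $p$. □

*Proof.* First suppose the inputs are bits. In each round, every agent rounds its value to the nearest multiple of $1/(4N\tau)$ and broadcasts it. It then takes the $W^k$-weighted average of the rounded values. All values stay in $[0,1]$.

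Stochastic matrices do not increase the maximum norm. After $\tau$ rounds, each value therefore differs from the initial average by at most
$$\theta^{\tau/Q}\frac{\sqrt N}2+\frac\tau{8N\tau}\le\frac1{4N}+\frac1{8N}<\frac1{2N}.$$
Multiplying by $N$ and rounding gives the sum.

For general integers, run this procedure in parallel on each binary digit of the positive and negative parts. Each agent transmits positions only up to its highest nonzero one. Positions beyond $p$ remain zero throughout. ∎

The only nonlocal quantities in Algorithm 1 are the sums $\sum_iv_i$ with $v_i=A_ix_i-b_i$ or $v_i=\phi_i(x_i)$. For each of these two sums, agent $i$ stores a rounded copy $\hat v_i$ and the total $\hat v=\sum_j\hat v_j$, both initially zero. To estimate the sum at a new point, it computes
$$d_i=\mathrm{round}\Big(\frac{v_i-\hat v_i}\gamma\Big),\qquad\hat v_i\leftarrow\hat v_i+\gamma d_i,\qquad\hat v\leftarrow\hat v+\gamma\sum_jd_j,\tag{9}$$
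where $\gamma=\zeta/(N\sqrt m+\ell_{\boldsymbol F}\sqrt q)$. The last sum is obtained coordinatewise by Lemma 2.

---
**Algorithm 2.** Fully-distributed GNE seeking with projections

Choose $x_i^0\in X_i$, $\lambda^0=0$, and any common constant $c_0>0$. For $e=0,1,\dots$, compute $\omega^{e+1}$ from $\omega^e$ by Algorithm 1 with tolerance $\eta_e=c_0\,0.9^e/40$.

Agent $i$ updates its own primal blocks and a copy of the dual blocks. Each evaluation of $\hat{\mathcal F}$ or $\hat{\mathcal S}$ uses one call of (9).

---

The step sizes are constant, and $r$ is not used. One epoch takes $2T$ pseudo-gradient evaluations and
$$L=2(M+1)T\tau=O(\kappa_F\kappa_A\tau)$$
communication rounds.

**Theorem 2 (Fully-distributed linear convergence).** Let Assumptions 1–4 hold, and let $E_0=\max\{\mathrm{dist}(\omega^0,\Omega^\star),c_0\}$. The iterates of Algorithm 2 converge linearly to a KKT point, and for all $e$,
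$$\mathrm{dist}(\omega^e,\Omega^\star)\le0.9^{\,e-E_0/(\kappa_Fr)}E_0.\tag{10}$$
In particular, for $\varepsilon\in(0,\frac12]$, accuracy $\varepsilon E_0$ is reached after
$$O\Big(\kappa_F\log\frac1\varepsilon+\frac{E_0}r\Big)\ \text{pseudo-gradient evaluations},\qquad O\Big(\kappa_A\tau\Big(\kappa_F\log\frac1\varepsilon+\frac{E_0}r\Big)\Big)\ \text{rounds}.$$
After the first estimate of each sum, every message has $O((m+q)\,p\log(N\tau))$ bits, where
$$p=\log\big(Nmq\,\kappa_F\kappa_A(1+\ell_\sigma)(1+\ell_{\boldsymbol F})E_0/c_0\big)+E_0/(\kappa_Fr)$$
is independent of $e$. □

*Proof.* All agents obtain the same $\hat v$, so their dual copies coincide. After (9), $\|\hat v_i-v_i\|_\infty\le\gamma/2$. The errors in $\hat{\mathcal S}$ and $\hat{\mathcal F}$ are thus at most $N\sqrt m\gamma/2\le\zeta$ and $\ell_{\boldsymbol F}\sqrt q\gamma/2\le\zeta$. Hence Theorem 1 applies to every epoch.

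Let $D_e=\mathrm{dist}(\omega^e,\Omega^\star)$ and $E_e=\max\{D_e,c_00.9^e\}$. Call epoch $e$ *slow* if $D_e>48\kappa_Fr$. By (5), every epoch satisfies $D_{e+1}\le D_e+\eta_e$, and a slow epoch gains a further $6\kappa_Fr$. Since $\sum_e\eta_e=c_0/4$, the total number $e_0$ of slow epochs satisfies
$$e_0\le\frac{D_0+c_0/4}{6\kappa_Fr}\le\frac{E_0}{2\kappa_Fr}.$$
In a slow epoch, $E_{e+1}\le\frac{41}{40}E_e\le E_e/0.9$. In any other epoch, $E_{e+1}\le(\frac78+\frac1{40})E_e=0.9E_e$. Thus $E_e\le0.9^{e-2e_0}E_0$, which proves (10).

The proof of Theorem 1 also gives $\|\omega^{e+1}-\omega^e\|\le2D_e+\eta_e$. The sequence itself therefore converges linearly.

Finally, by Lemma 1, every primal point at which (9) is called in epoch $e$ lies within $4\sqrt ME_e$ of $x^\star$. The maps $x_i\mapsto v_i$ are $(\kappa_A+\ell_\sigma)$-Lipschitz, and $\gamma$ changes between consecutive calls by a factor $1$ or $0.9$. Since
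$$E_e/\eta_e\le40\,(E_0/c_0)\,0.9^{-E_0/(\kappa_Fr)},$$
the integers in (9) have $O(p)$ digits. Lemma 2 gives the message length. ∎

By Proposition 1(iii), Theorem 2 answers the question in the conclusion of [1] for all polyhedral constraints. For example, it covers the energy market of [1] with its sign constraints imposed exactly, without a barrier. In the setting of [1, Th. 2] we have $r=\infty$, so the transient term vanishes.

**Remark 1.** The rate in [1, Th. 2] is not explicit, but we can compare with the coordinated iteration of [1, Th. 1]. In the notation of [1], the proof of its Lemma 1 certifies a constant $\mu_{\mathcal A}\le\mu_F\mu_A^{3/2}/(\ell_F\ell_A^2)$, while $\ell_{\mathcal A}\ge\ell_A$. The resulting iteration bound is at least of order $\kappa_F^2\kappa_A^6\log(1/\varepsilon)$, for any scaling of the constraints. With a coordinator, Theorem 1 gives $O(\kappa_F\kappa_A\log(1/\varepsilon))$. □

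## V. Optimality of the rate

A *$B$-bit algorithm* is any protocol in which each agent broadcasts one of $2^B$ words per round. Local computation and shared randomness are unrestricted. In this section we assume $\kappa_F,\kappa_A,\chi\ge5$ and $N\ge\chi^3$, and we write
$$\mathcal T=\kappa_F\kappa_A\chi\ln N.$$
We first construct a network that separates two agents.

**Lemma 3.** There is a strongly connected digraph with self-loops and a doubly stochastic weight matrix $W$ such that $\|W-\frac1N\mathbf 1\mathbf 1^\top\|\le\theta$. In this digraph, every path between agents 1 and 2, in either direction, has length at least $H:=\lfloor\chi\ln N/18\rfloor+1$. □

*Proof.* Let $h=H-1\ge1$, $s_0=1$ and $s_{l+1}=\lceil e^{6/\chi}s_l\rceil$. Then $s_l\le\sum_{j\le l}e^{6j/\chi}\le\frac\chi2e^{6l/\chi}$, so $\sum_{l\le h}s_l\le\frac{\chi^2}4N^{1/3}\le N/4$. We can thus choose disjoint sets $\mathcal L^i_l$ of $s_l$ agents, for $i\in\{1,2\}$ and $0\le l\le h$, with $\mathcal L_0^i=\{i\}$.

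Set $V_{jk}=1/s_{l+1}$ if $k\in\mathcal L^i_l$ and $j\in\mathcal L^i_{l+1}$ for some $i$ and some $l<h$. Set $V_{jk}=0$ otherwise. Then
$$\|V\|=\max_l\sqrt{s_l/s_{l+1}}\le e^{-3/\chi}\le1-2/\chi.$$
Let $\mathcal B$ be the set of agents that lie in no $\mathcal L^i_l$ with $l<h$. The columns of $V$ sum to $0$ on $\mathcal B$ and to $1$ elsewhere, and $V\mathbf 1\le\mathbf 1$. Hence
$$\hat W=V+(\mathbf 1-V\mathbf 1)\mathbf 1_{\mathcal B}^\top/|\mathcal B|$$
is doubly stochastic.

Let $y\perp\mathbf 1$, and let $t$ be the mean of $y$ over $\mathcal B$. Then $\hat Wy-t\mathbf 1=V(y-t\mathbf 1)$ and $\hat Wy\perp\mathbf 1$, so
$$\|\hat Wy\|^2+Nt^2\le\|V\|^2(\|y\|^2+Nt^2).$$
It follows that $\|\hat Wy\|\le\|V\|\|y\|$. Thus $W=\frac12(I+\hat W)$ satisfies the norm bound, which also implies strong connectivity. For $l<h$, an agent in $\mathcal L_l^i$ sends only to itself and to $\mathcal L^i_{l+1}$, which gives the distance bound. ∎

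Next, let $S$ be even, and let $U_1,\dots,U_S$ be independent Haar-distributed matrices in $SO(d)$. Agent 1 knows those with odd index, agent 2 those with even index, and the other agents have no private data. Fix a unit vector $v_0$, and set $v_t=U_tv_{t-1}$.

We use Talagrand's transport inequality on $SO(d)$. For any law $\pi$, there is a coupling of $U\sim\pi$ with a Haar-distributed $U'$ such that
$$\mathbb E\|U-U'\|_{\rm F}^2\le\tfrac8{d-2}\,\mathrm{KL}(\pi\,\|\,\mathrm{Haar}),\tag{11}$$
where $\mathrm{KL}$ is the relative entropy. It follows from the Otto–Villani theorem [25], since $SO(d)$ has Ricci curvature $(d-2)/4$; see [26, Ch. 5].

**Lemma 4.** Let $d\ge64$, $k\le(S-1)H$ and $768S^2kB\le d^2$. Run any $B$-bit algorithm for $k$ rounds on the network of Lemma 3. Then every estimate $\hat v$ formed by agent 1 satisfies $\|\hat v-v_S\|\ge\frac12$ with probability at least $\frac12$. □

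*Proof.* Fix the algorithm's randomness, and divide time into phases of $H$ rounds. Let $Y_t^i$ collect the words sent by agent $i\in\{1,2\}$ in phase $t$. Define $Z_t=(Z_{t-1},Y_t^1,Y_t^2,v_t)$, with $Z_0$ constant.

By the distance bound, $Y_t^i$ is a function of $Z_{t-1}$ and the data of agent $i$. Likewise, $v_t$ is a function of $Z_{t-1}$ and the data of the owner of $U_t$. By induction, the data of the two agents are independent conditionally on each $Z_t$.

Let $\upsilon$ be the uniform law on the unit sphere, and let $\mathcal W$ be the 1-Wasserstein distance. Define
$$\Delta_t=\mathbb E\,\mathcal W(\mathrm{law}(v_t\mid Z_{t-1}),\upsilon),$$
so that $\Delta_1=0$.

Let $i$ be the owner of $U_{t+1}$. Put $Z'=(Z_{t-1},Y_t^i)$ and $\pi=\mathrm{law}(U_{t+1}\mid Z')$. Conditional independence gives
$$\mathrm{law}(U_{t+1}\mid Z_t)=\pi,\qquad\mathrm{law}(v_t\mid Z')=\mathrm{law}(v_t\mid Z_{t-1}).$$
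For $U\sim\pi$, the function $\varphi(v)=\mathcal W(\mathrm{law}(Uv),\upsilon)$ is 1-Lipschitz and is determined by $Z'$. Therefore
$$\Delta_{t+1}=\mathbb E\,\varphi(v_t)\le\Delta_t+\mathbb E\int\varphi\,d\upsilon .$$
With the coupling in (11), $\varphi(v)\le\mathbb E\|(U-U')v\|$. Averaging over the sphere gives
$$\int\varphi\,d\upsilon\le\Big(\frac{8\,\mathrm{KL}(\pi\|\mathrm{Haar})}{d(d-2)}\Big)^{1/2}.$$
The expectation of this relative entropy is the mutual information between $U_{t+1}$ and $Z'$. Now $Z'$ consists of $v_1,\dots,v_{t-1}$, which are jointly independent of $U_{t+1}$, and of at most $2k$ words. The mutual information is thus at most $2kB\ln2$. Jensen's inequality gives $\Delta_{t+1}\le\Delta_t+\sqrt{12kB}/d$, and so $\Delta_S\le\frac18$.

Agent 2 owns $U_S$, so $\hat v$ and $v_S$ are independent given $Z_{S-1}$. Let $\hat e=\hat v/\|\hat v\|$, or $\hat e=v_0$ if $\hat v=0$. Then
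$$\mathbb E|\langle\hat e,v_S\rangle|\le d^{-1/2}+\Delta_S\le\tfrac14.$$
Since $\|\hat v-v_S\|<\frac12$ forces $|\langle\hat e,v_S\rangle|\ge\frac12$, Markov's inequality concludes the proof. ∎

We now place $v_S$ inside the equilibrium of a game.

**Theorem 3 (Lower bound).** For every $k\ge1$ there are $\beta>0$ and, in arbitrarily large dimension, a random quadratic aggregative game with the following properties. It satisfies Assumptions 1–3 with $X=\mathbb R^n$, equality constraints only, and $I\preceq AA^\top\preceq\kappa_A^2I$. On the network of Lemma 3, the output $x$ after $k$ rounds of any $B$-bit algorithm with $B\le\beta(m+q)^2$ satisfies
$$\|x-x^\star\|\ge\tfrac1{25}\,e^{-216k/\mathcal T}\,\|\omega^\star\|>0$$
with probability at least $\frac12$. □

*Proof.* Let $p=2\lfloor\kappa_A/4\rfloor\ge\kappa_A/4$, $P=\lceil(k/H+1)/p\rceil$ and $S=pP$. Then $S$ is even and $k\le(S-1)H$.

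*The game.* Each agent $i\ge3$ has cost $\frac12x_i^2$, with $A_i=0$ and $\phi_i=0$. We omit these variables below. The remaining variables are blocks $u_{g,j}\in\mathbb R^d$, for $1\le g\le2P$ and $1\le j\le3p$. Agent 1 owns the blocks with odd $j$, and agent 2 those with even $j$. The constraints are
$$p\,(u_{g,j+1}-O_{g,j}u_{g,j})=0,\qquad1\le j<3p.$$
Here $O_{g,p+l}=U_{(g-1)p+l}$ for $g\le P$ and $1\le l\le p$, and all other $O_{g,j}$ equal $I$. Thus $A_1$ contains exactly the odd-indexed rotations, and $A_2$ the even-indexed ones.

Set $F(x)=\mu_Fx+\frac12\Phi x-f$. For $1\le j\le p$ and $g<2P$, define
$$\begin{gathered}(\Phi x)_{g,3p+1-j}=u_{g+1,j},\qquad(\Phi x)_{g+1,j}=-u_{g,3p+1-j},\\(\Phi x)_{2P,3p+1-j}=\varrho\,u_{2P,3p+1-j},\qquad f_{1,j}=\tfrac12v_0.\end{gathered}$$
All other blocks of $\Phi x$ and $f$ are zero. The number $\varrho$ is the positive root of $\varrho^2+6\mu_F\varrho=1$, so $\varrho=e^{-\operatorname{arsinh}(3\mu_F)}\ge e^{-3/\kappa_F}$.

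The matrix $\Phi$ is monotone and $\|\Phi\|\le1$. Hence $F$ is $\mu_F$-strongly monotone and 1-Lipschitz. The skew-symmetric terms join blocks with different owners. Therefore $F$ is the pseudo-gradient of convex quadratic costs, which are aggregative with $\sigma(x)=\mathrm{col}(x_1,x_2)$.

*The equilibrium.* Write $u_{g,j}=R_{g,j}\tilde u_{g,j}$, where $R_{g,j}$ is the ordered product of all rotations that precede block $(g,j)$. This orthogonal change of variables preserves $F$, because coupled blocks have the same $R_{g,j}$, and $R_{1,j}=I$ for $j\le p$.

Up to an orthogonal change of rows, $A$ becomes a direct sum of copies of $p$ times the difference matrix of a path with $3p$ vertices. Its singular values lie in $[2p\sin\frac\pi{6p},2p]\subseteq[1,\kappa_A]$.

In the new variables, the KKT conditions say that the blocks in each group $g$ are equal, and that the blocks of $F$ sum to zero over each group. Since
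$$3p\mu_F\varrho^g+\tfrac p2(\varrho^{g+1}-\varrho^{g-1})=0,$$
the solution is $\tilde u_{g,j}=\varrho^gv_0$. The terms with $\varrho^0$ and $\varrho^{2P+1}$ come from $f$ and from the diagonal part of $\Phi$, respectively.

In particular, $\|f\|=\sqrt p/2\le\sqrt{3p}\,\varrho\le\|x^\star\|$. Thus $\|\lambda^\star\|\le\|F(x^\star)\|\le2\|x^\star\|$, and $\|\omega^\star\|\le\sqrt5\|x^\star\|$. These norms do not depend on the rotations.

*The error.* The groups $g>P$ carry a fraction $\varrho^{2P}/(1+\varrho^{2P})$ of $\|x^\star\|^2$, and agent 1 owns half of their blocks. Its part of these groups in $x^\star$ therefore has the form $\boldsymbol c\otimes v_S$, where $\boldsymbol c$ is a known vector with $\|\boldsymbol c\|\ge\frac12\varrho^P\|x^\star\|$.

Project the corresponding output blocks of agent 1 onto $\{\boldsymbol c\otimes v:v\in\mathbb R^d\}$. This gives an estimate $\hat v$ with $\|x-x^\star\|\ge\|\boldsymbol c\|\|\hat v-v_S\|$.

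Since $m+q\le12Sd$, Lemma 4 applies for all $d\ge64$ if $\beta=(768\cdot144\,S^4k)^{-1}$. With probability at least $\frac12$, we obtain
$$\|x-x^\star\|\ge\frac{\varrho^P}{4\sqrt5}\|\omega^\star\|.$$
Finally, $P\le k/(Hp)+\frac32$ and $Hp\ge\kappa_A\chi\ln N/72$. Hence $\varrho^P\ge e^{-0.9}e^{-216k/\mathcal T}$, and $e^{-0.9}/(4\sqrt5)>\frac1{25}$. ∎

These games and this fixed network satisfy all the assumptions of [1, Th. 2]. On them, the messages of Algorithm 2 have length nearly linear in $m+q$. The worst-case number of rounds for subquadratic messages is therefore of exact order $\mathcal T\log(1/\varepsilon)$, for $\varepsilon\le1/50$.

**Remark 2.** A restriction on message length is necessary. With $m^2$ numbers per message, the agents can use Lemma 2 to agree on a symmetric matrix $\hat G$ with $\|\hat G-AA^\top\|\le\frac12$. Multiplying the equality constraints by $\hat G^{-1/2}$ then reduces $\kappa_A$ to at most $\sqrt3$. □

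## VI. Equilibrium tracking under switching constraints

At each time $t$, the agents now receive new data $J_i^t,\phi_i^t,X_i^t,A_i^t,b_i^t$. They communicate for $K\ge1$ rounds and then output $x^t$. Assumptions 1–3 hold with constants independent of $t$.

**Assumption 5 (Drift).** For all $t$, every point of $\Omega_t^\star$ lies within distance $\delta$ of $\Omega^\star_{t+1}$. We let $\delta_x\le\delta$ be a bound on $\|x_{t+1}^\star-x_t^\star\|$. □

For unique multipliers this is the drift assumption of [1].

Fix an integer $s\ge1$ and a tolerance $\eta>0$. Divide time into windows of $\nu=\lceil sL/K\rceil$ steps. At the start of a window, the agents store the current game and project their iterate onto its local sets. During the window they run $s$ distributed epochs with tolerance $\eta$ on the stored game. At each time, they output the result of the last completed window.

**Theorem 4 (Tracking).** Let Assumptions 1–5 hold, and suppose $\nu\delta+\eta<6\kappa_Fr$, which is automatic if $r=\infty$. Then
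$$\limsup_{t\to\infty}\|x^t-x_t^\star\|\le2(\nu-1)\delta_x+8\,(7/8)^s\nu\delta+8\eta.\tag{12}$$
The same bound holds for $\mathrm{dist}(\omega^t,\Omega_t^\star)$ with $\delta$ in place of $\delta_x$. For $s=\max\{1,\lfloor K/L\rfloor\}$, both errors are asymptotically at most
$$9\lceil L/K\rceil\,(7/8)^{\lfloor K/L\rfloor}\,\delta+8\eta.\tag{13}$$
□

*Proof.* The accuracy of (9) does not depend on how the summands have changed, so Theorem 1 applies to every epoch. Let $\psi(D)$ be the right-hand side of (5), and let $\psi^s$ be its $s$-fold composition. Let $D_j$ and $D_j'$ be the distances to the KKT set of the stored game at the start and at the end of window $j$. Projection does not increase the distance to that set, so
$$D_j'\le\psi^s(D_j),\qquad D_{j+1}\le D'_j+\nu\delta.$$

Suppose $r<\infty$. The function $\psi$ is nondecreasing, and for $D\ge48\kappa_Fr$,
$$\psi^s(D)+\nu\delta\le\psi(D)+\nu\delta=D-(6\kappa_Fr-\eta-\nu\delta).$$
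Hence $D_j$ enters $[0,48\kappa_Fr]$ after finitely many windows and stays there. This interval is also invariant under $\psi$. On it, and everywhere if $r=\infty$, we have $\psi(D)=\frac78D+\eta$.

With $\vartheta=(7/8)^s$, it follows that for all large $j$,
$$D_{j+1}'\le\vartheta(D'_j+\nu\delta)+8\eta(1-\vartheta).$$
Thus $\limsup_jD_j'\le8\vartheta\nu\delta+8\eta$. Each output refers to a game that is at most $2(\nu-1)$ steps old. This gives (12) and its primal-dual version.

For (13), note that $s=1$ when $K<L$, and $\nu=1$ when $K\ge L$. ∎

The bound in [1, Th. 4] requires a constant matrix $A$. It is proportional to $(1+N\ell_A)\delta+\delta_\phi$, where $\delta_\phi$ bounds the variation of the aggregation functions uniformly in $x$. In Theorem 4, jumps in the local data affect only the length of the messages, logarithmically, through (9). The tolerance $\eta$ can be made arbitrarily small at the same logarithmic cost.

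Moreover, for $r=\infty$ and $\delta_x>0$, we can take $s$ of order $1+\log(\delta/\delta_x)$ in (12). The primal error then depends only logarithmically on the drift of the multipliers.

The dependence on $\delta$ and $K$ in (13) cannot be improved.

**Theorem 5 (Optimality of the tracking error).** Let $\kappa_F,\kappa_A,\chi\ge5$, $N\ge\chi^3$, $K\ge1$ and $\delta>0$. There are $\beta>0$ and, in arbitrarily large dimension, a random sequence of games satisfying Assumptions 1–3 and 5 with $r=\infty$, such that the following holds. On the network of Lemma 3, every $B$-bit algorithm with $B\le\beta(m+q)^2$ satisfies, almost surely,
$$\limsup_{t\to\infty}\|x^t-x_t^\star\|\ge\frac1{70}\Big\lceil\frac{\mathcal T}{216K}\Big\rceil e^{-216K/\mathcal T}\,\delta .$$
□

*Proof.* Let $\nu=\lceil\mathcal T/(216K)\rceil$, and take the game of Theorem 3 with $k=\nu K$. Divide time into periods of $2\nu$ steps, and draw fresh rotations at the start of each period.

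Within a period, scale $f$ so that $\|\omega_t^\star\|$ takes the values $\delta,2\delta,\dots,\nu\delta,(\nu-1)\delta,\dots,0$. The KKT point is linear in $f$ and vanishes just before the rotations change. Hence Assumption 5 holds.

The new rotations are independent of the past, and only $k$ rounds take place before the output at the peak. Conditionally on the past, the proof of Theorem 3 thus applies. With probability at least $\frac12$, the error at the peak is at least
$$\tfrac1{25}\,\nu\delta\,e^{-216\nu K/\mathcal T}\ge\tfrac1{70}\,\nu\delta\,e^{-216K/\mathcal T}.$$
By the conditional Borel–Cantelli lemma, this happens in infinitely many periods almost surely. ∎

For $Q=1$, the quantities $L$ and $\mathcal T$ have the same order. Under the conditions of Theorem 5, the best achievable worst-case tracking error is therefore of order $\delta\mathcal T/K$ for $K\le\mathcal T$. For larger $K$, it decays exponentially in $K/\mathcal T$.

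## VII. Conclusion

Strongly monotone aggregative games with polyhedral local and coupling constraints can be solved at a linear rate over time-varying digraphs, without any rank condition. For full row rank equality constraints, the convergence rate and the tracking error obtained here have optimal order on large networks, among algorithms with subquadratic messages.

Two questions remain. The algorithm needs a lower bound on $\mu_A$, which for general polyhedra comes from a Hoffman constant and may be hard to estimate, so an adaptive version would be useful. Also, we have not shown that the transient term $E_0/r$ in Theorem 2 is necessary.
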